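# Do Random Forest-Distances Need Random Thresholds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *Extremely Randomized Tree* (ERT) makes two random choices at each node: a feature and a threshold. Bicego and Cicalese explained why Random Forest (RF) distances built from ERTs keep close objects close. Their explanation rests on the second choice, under the idealization that every threshold is uniform on the whole range of its feature. We ask whether the first choice alone is enough, and what happens when the features depend on each other. We prove that, for typical objects from a mixture of smooth log-concave distributions, the guarantee holds with *arbitrary* thresholds, including trained, supervised and adversarial ones. The price is a factor $e^{O(h/r)}$, where $h$ is the height of the trees and $r$ is an effective rank of the representation. The order of the exponent is optimal, also for ERTs. For stationary Gaussian data we determine the approximation constant for every spectrum: all balanced threshold rules give the RatioRF distance a constant of order $D(\Theta(h))^{-1/2}$, where $D$ is Shannon's distortion-rate function. For the Shi distance the constant is $h$ times larger.

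**Keywords:** Random Forest-distances · Extremely Randomized Trees · Effective rank · Distortion-rate function

## 1 Introduction

A Random Forest defines a distance between two objects by comparing the answers they give to its tests. The first such distance is due to Breiman [7] and was used for clustering by Shi and Horvath [17]. The more recent RatioRF distance [5] also uses the tests met after the two objects have parted. The forest is often made of Extremely Randomized Trees [11,13], in which each node draws a feature at random and then draws a threshold in the range of that feature over the training objects of the node.

Bicego and Cicalese [4] gave a theoretical justification of this practice, based on the Compactness Hypothesis [1]. Suppose that two objects differ by at most $\epsilon$ on all but a fraction $\theta$ of the features. A uniform threshold in $[0,1]$ on a random feature then separates them with probability at most $\theta+\epsilon$. For trees of height $h$, this bounds the expected Shi distance by $h(\theta+\epsilon)$ and the expected RatioRF distance by $2(\theta+\epsilon)$.

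This argument says nothing about thresholds chosen in another way, such as medians. It also requires that earlier tests have not reduced the range of the tested feature. In [4] the latter point is handled by supposing that the features are so many that none is repeated on a path, and an exponential loss is indicated for repeated ones. However, when features are dependent, a test on one of them restricts the others as well.

Other analyses leave this issue open. Scornet [16] studies the kernels of forests whose cuts ignore the data, and Ting et al. [20] study how isolation kernels react to the density. For random projection trees, Dasgupta and Sinha [10] bound the probability of separating neighbours by cutting at a random quantile. Guha [12] bounds the stretch of a different tree distance in terms of affine dimension, using uniform thresholds and width-dependent choices of the feature. Bazzani and Dasgupta [3] treat median thresholds in $k$-d trees, but their positive guarantees for neighbour search concern uniform data. Rate-distortion theory was applied to trees by Tan et al. [19], to bound prediction error from below.

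In this paper we show that, for typical objects, the random choice of the *feature* is sufficient. We recover both bounds of [4], up to a scale constant and a factor $e^{O(h/r)}$, with no assumption on the thresholds or on the training set. Features may be repeated, correlated or linearly dependent, and their number does not appear in the result. In particular, the bounds hold for ERTs as they are really trained. We then prove matching upper and lower bounds for stationary Gaussian data. They show that random, median and optimized thresholds behave alike as long as the splits are balanced.

Section 2 fixes the notation. Section 3 states and proves the results, Sect. 4 applies them to some data models, and Sect. 5 discusses extensions and limits.

## 2 Background

Objects are vectors in $\mathbb R^d$. Each internal node $v$ of a binary tree holds a feature $f_v$ and a threshold $\nu_v$, and sends $x$ to the left if $x_{f_v}<\nu_v$. The *cell* $C_v$ is the set of objects that reach $v$. As in [4], all leaves are at depth $h$; early stopping is treated in Sect. 5.

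We call *random-feature tree* any tree generated as follows. The features $f_v$ are independent and uniform in $\{1,\dots,d\}$. Each threshold $\nu_v$ is an arbitrary measurable function of the features at $v$ and its ancestors, and of a random element $\omega$ independent of all the features. The element $\omega$ collects the training set, its labels and any random seeds. ERTs are of this kind. So are trees that cut the drawn feature at its median, or at the point of least impurity.

### 2.1 RF-Distances

Let $S_t^{xy}$ be the set of internal nodes of tree $t$ that lie on the path of $x$ or on the path of $y$. Let $N_t^{xy}$ be the number of these nodes whose test is answered differently by $x$ and $y$. The two objects reach different leaves exactly when $N_t^{xy}\ge1$. For a forest of $M$ trees, the two distances, in the form used in [4], are

$$d_{Shi}(x,y)=\frac1M\sum_{t=1}^M \mathbf 1\{N_t^{xy}\ge 1\},\qquad d_{RRF}(x,y)=\frac1M\sum_{t=1}^M\frac{N_t^{xy}}{|S_t^{xy}|}. \tag{1}$$

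Note that $h\le |S_t^{xy}|<2h$.

### 2.2 Log-Concave Distributions

We use the following standard facts.

- **(F1)** Products and marginals of log-concave functions are log-concave [15]. A log-concave density is bounded and decays exponentially.
- **(F2)** A log-concave density $p$ on $\mathbb R$ with standard deviation $\sigma$ satisfies $1/(8\sigma)\le\sup p\le1/\sigma$. Its fourth central moment is at most an absolute constant times $\sigma^4$ [14, Sect. 5].
- **(F3)** A Gaussian vector with covariance $\Gamma$, conditioned on a convex set of positive probability, has covariance $\preceq\Gamma$ [6].

Let $P$ be the distribution function of a density $p$ as in (F2), and let $q=P(\nu)\in(0,1)$. By (F1), $p/P$ is non-increasing and $p/(1-P)$ is non-decreasing. Hence $p\le p(\nu)/q$ to the right of $\nu$ and $p\le p(\nu)/(1-q)$ to its left. With (F2) this gives

$$p(\nu)\ge \frac{q(1-q)}{8\sigma}. \tag{2}$$

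## 3 Main Result

Without random thresholds there can be no guarantee for every pair: two objects lying on opposite sides of all the medians are always separated by the root of a median tree. We therefore consider a random pair of objects. Expectations are taken over the pair and the forest.

### 3.1 Step 1: The Representation

**Definition 1.** *A random pair $(X,Y)$, independent of the forest, is **$(\theta,\epsilon)$-close** if, almost surely, $|X_f-Y_f|\le\epsilon$ for all but at most $\theta d$ features $f$.*

This is what a $(\theta,\epsilon)$-proper representation in the sense of [4] provides for objects at true distance at most $\epsilon$. The next definition measures the scale $s$ of the data and the number $r$ of directions in which they vary.

**Definition 2.** *Let $s>0$ and $r\ge1$. A distribution on $\mathbb R^d$ is **$(s,r)$-regular** if it is the law of a vector with coordinates $X_f=m_f+s_f\langle u_f,Z\rangle$, where $s_f\ge s$, the $u_f$ are unit vectors of some $\mathbb R^k$, the vector $Z$ has a $C^1$ log-concave density $\rho$ on $\mathbb R^k$, and*

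$$\frac1d\sum_{f=1}^d u_fu_f^{\top}\preceq\frac1r I,\qquad \int_{\rho>0}\frac{\nabla\rho\,\nabla\rho^{\top}}{\rho}\preceq I. \tag{3}$$

The second condition normalizes the Fisher information of $Z$. Every Gaussian with non-constant features, singular or not, is $(s,r)$-regular. One takes for $s$ the smallest standard deviation and for $r$ the *effective rank* $d/\lambda_{\max}$ of the correlation matrix.

We allow arbitrary mixtures of $(s,r)$-regular distributions, so the data may have any number of clusters, each with its own shape. If $X$ has such a law, so does $Y=X+\xi$ for any perturbation $\xi$ independent of $X$. Another example is given by two independent draws from $N(m,\Gamma)$ conditioned on being close. Given their difference, each of them is Gaussian with covariance $\Gamma/2$.

### 3.2 Step 2: The Bounds

In the three theorems, $L$ is the same absolute constant, and the forest consists of any number of random-feature trees of height $h$.

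**Theorem 1 (Shi distance).** *Let $(X,Y)$ be $(\theta,\epsilon)$-close, and let the law of $X$ be a mixture of $(s,r)$-regular distributions. Then, for every choice of the thresholds,*

$$E[d_{Shi}(X,Y)]\le h\left(\theta+\frac{4\epsilon}{s}\,e^{Lh/r}\right). \tag{4}$$

**Theorem 2 (RatioRF distance).** *If, in addition, the law of $Y$ is a mixture of $(s,r)$-regular distributions, then*

$$E[d_{RRF}(X,Y)]\le 2\left(\theta+\frac{4\epsilon}{s}\,e^{Lh/r}\right). \tag{5}$$

By Markov's inequality, each distance exceeds $1/\eta$ times its bound with probability at most $\eta$.

For Gaussian data we can use the whole spectrum. We call a covariance matrix $\Gamma\neq0$ *homogeneous* if each of its spectral projectors has constant diagonal. This holds whenever $\Gamma$ is invariant under a transitive group of permutations of the features, as for stationary periodic signals and images. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$. Shannon's distortion-rate function $D$ is given, for $0<\tau\le\lambda_1$, by [8]

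$$R=\frac12\sum_{l:\lambda_l>\tau}\ln\frac{\lambda_l}{\tau},\qquad D(R)=\frac1d\sum_l\min(\lambda_l,\tau). \tag{6}$$

We set

$$\Lambda_h(c)=\sum_{j=0}^{h-1}D(cj)^{-1/2}.$$

A lower bound has to exclude thresholds that miss the data. Given the law $\mu$ of $X$ and a node with $\mu(C_v)>0$, let $q_v$ be the conditional probability of the left branch. A tree is *$\beta$-balanced*, with $\beta>0$, if at all such nodes

$$E[\,q_v(1-q_v)\mid f_v\text{ and the tests above }v\,]\ge\beta .$$

Cutting at the median of $\mu$ in the cell gives $\beta=1/4$, and cutting at a uniformly random quantile gives $\beta=1/6$. Any rule that stays between the quartiles gives $\beta=3/16$.

**Theorem 3 (Matching bounds).** *Let $\Gamma$ be homogeneous.*

*(i) If $(X,Y)$ is $(\theta,\epsilon)$-close and the laws of $X$ and $Y$ are mixtures of Gaussians with covariance $\Gamma$, then, for every choice of the thresholds,*

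$$E[d_{Shi}]\le h\theta+4\epsilon\,\Lambda_h(L),\qquad E[d_{RRF}]\le2\theta+\frac{8\epsilon}{h}\,\Lambda_h(L).$$

*(ii) If $X\sim N(m,\Gamma)$, $Y=X+\epsilon(1,\dots,1)$ and the trees are $\beta$-balanced, then*

$$\liminf_{\epsilon\to0}\frac{E[d_{Shi}]}{\epsilon}\ge\Big(\frac\beta8\Big)^{3/2}\Lambda_h\Big(\frac{\beta}{16}\Big),\qquad \liminf_{\epsilon\to0}\frac{E[d_{RRF}]}{\epsilon}\ge\frac1{2h}\Big(\frac\beta8\Big)^{3/2}\Lambda_h\Big(\frac{\beta}{16}\Big).$$

### 3.3 The Proofs

A threshold can be close to many objects of a cell only if the cell is thin along the tested feature. We bound the total thinness of the cells, over all directions, in terms of the areas of the earlier cuts. A new random feature sees only a fraction $1/r$ of this total, and this yields a recursion over the depth.

**Reduction to one test.** By linearity we may take $M=1$. Let $\pi_j(X)$ be the probability that the test $(f,\nu)$ at depth $j$ on the path of $X$ satisfies $|X_f-\nu|\le\epsilon$. If this test separates $X$ from $Y$, then either that event occurs or $|X_f-Y_f|>\epsilon$. The latter has probability at most $\theta$, since $f$ is uniform given $(X,Y)$. Hence, by (1),

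$$E[d_{Shi}]\le\sum_{j<h}\big(\theta+\pi_j(X)\big),\qquad E[d_{RRF}]\le\frac1h\sum_{j<h}\big(2\theta+\pi_j(X)+\pi_j(Y)\big). \tag{7}$$

To bound $\pi_j(X)$ we condition on $\omega$, so that thresholds are deterministic functions of the features. Since $\pi_j(X)$ is linear in the law of $X$, we may take this law to be a single regular distribution $\mu$. We may also assume $s_f=s$ for all $f$, because multiplying feature $f$ and its thresholds by $s/s_f\le1$ can only increase $\pi_j$.

Finally, we may assume that all nodes at depth $i$ use the same feature $f_i$, where $f_0,f_1,\dots$ are independent and uniform. Indeed, $\pi_j$ is a sum over the nodes of depth $j$. Each term depends only on the joint law of the features on one path, which is unchanged.

Let $\mathcal C_j$ be the set of cells of depth $j$ with positive mass. It depends only on $f_0,\dots,f_{j-1}$. Let $\sigma_f(C)$ be the standard deviation of $X_f$ given $X\in C$, and define

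$$A_j=\sum_{C\in\mathcal C_j}\frac{\mu(C)}{\sigma_{f_j}(C)},\qquad a_j=\big(E[A_j^{3/2}]\big)^{2/3}. \tag{8}$$

These quantities do not depend on how $\mu$ is represented in Definition 2. Cells are convex, so (F1) and (F2) give

$$\pi_j(X)\le2\epsilon\,E[A_j]\le2\epsilon\,a_j. \tag{9}$$

**The geometry of the cells.** In Lemmas 1 and 2 we take $s=1$ and view the cells as closed polyhedra in the space $\mathbb R^k$ of $Z$. Let $m_C$ and $\Sigma_C\succ0$ be the mean and covariance of $Z$ in $C$, and put $\xi_C(z)=\Sigma_C^{-1/2}(z-m_C)$. For a subset $F$ of a hyperplane we write $|F|=\int_F\rho$, with respect to surface measure.

**Lemma 1.** *There is an absolute constant $c_0$ such that every measurable $F\subseteq C\cap\{z:\langle u_f,z\rangle=t\}$ satisfies*

$$|F|\le\frac{\mu(C)}{\sigma_f(C)},\qquad \Big\|\int_F\xi_C\,\rho\Big\|\le c_0\sqrt{|F|\,\frac{\mu(C)}{\sigma_f(C)}}.$$

*Proof.* Write $\sigma=\sigma_f(C)$. Fix a unit vector $e$ and let $\ell=\langle e,\xi_C\rangle$. Conditionally on $C$, the variable $\ell$ is log-concave with mean $0$ and variance $1$. Let $p(t)$, $g_2(t)$ and $g_4(t)$ be the integrals of $\rho/\mu(C)$, $\ell_+^2\rho/\mu(C)$ and $\ell_+^4\rho/\mu(C)$ over the section $C\cap\{\langle u_f,z\rangle=t\}$. By (F2), $p\le1/\sigma$, which is the first claim.

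By (F1), $g_2$ is log-concave, so $g_2(t)g_2(t')\le g_2\big(\frac{t+t'}2\big)^2$. Integrating in $t'$ and using the Cauchy–Schwarz bound $g_2^2\le p\,g_4$, we get

$$g_2(t)\,E[\ell_+^2\mid C]\le2\int g_2^2\le\frac2\sigma\,E[\ell^4\mid C].$$

The density of $\ell$ is at most $1$, so $E[|\ell|\mid C]\ge1/4$. As $\ell$ is centred, $E[\ell_+\mid C]\ge1/8$ and $E[\ell_+^2\mid C]\ge1/64$. The fourth moment is bounded by (F2), and therefore $g_2\le c_0^2/\sigma$ for an absolute $c_0$. Finally, $\int_F\ell\rho\le\sqrt{|F|\,\mu(C)\,g_2(t)}$ by Cauchy–Schwarz, and we maximize over $e$. □

Write $v_i=u_{f_i}$ and consider the positive semidefinite matrices

$$H_j=\sum_{C\in\mathcal C_j}\mu(C)\,\Sigma_C^{-1/2},\qquad G_j=(H_j-I)_+,\qquad W_j=\sum_{i<j}\sqrt{A_i}\;v_iv_i^{\top},$$

where $(\cdot)_+$ replaces negative eigenvalues by zero. All three depend only on $f_0,\dots,f_{j-1}$. For a unit vector $u$, Jensen's inequality gives $(u^{\top}\Sigma_Cu)^{-1/2}\le u^{\top}\Sigma_C^{-1/2}u$. Thus, for every feature $f$,

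$$\sum_{C\in\mathcal C_j}\frac{\mu(C)}{\sigma_f(C)}\le u_f^{\top}H_ju_f\le1+u_f^{\top}G_ju_f. \tag{10}$$

The next lemma is the central step. It compares volume and boundary through the divergence theorem, a classical device for Gaussian surface area [2], applied here in matrix form to all the cells at once.

**Lemma 2.** *Let $c_1=\sqrt2\,c_0$. For every sequence of features and all thresholds,*

$$\operatorname{tr}G_j^{3/2}\le3c_1\operatorname{tr}W_j+c_1^3\operatorname{tr}W_j^3 .$$

*Proof.* We omit the index $j$ from the matrices. Each facet of a cell $C\in\mathcal C_j$ lies in the hyperplane of an ancestor's test, and we charge it to the first such ancestor. Let $F_i(C)$ be the facet charged to depth $i$, or the empty set if there is none. Its outer normal is $\pm v_i$. The divergence theorem, applied entrywise to $\rho\,\xi_C$, gives

$$\mu(C)\,\Sigma_C^{-1/2}=-\int_C\xi_C\,\nabla\rho^{\top}+\sum_{i<j}\pm\Big(\int_{F_i(C)}\xi_C\,\rho\Big)v_i^{\top}.$$

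This is valid for unbounded cells too: $\rho$ decays exponentially, and $\|z\|\,\|\nabla\rho\|$ is integrable by (3) and Cauchy–Schwarz. Summing over the cells,

$$H=B+\sum_{i<j}b_iv_i^{\top},\qquad B=-E\big[\xi\,\nabla\ln\rho(Z)^{\top}\big],\qquad b_i=\sum_{C\in\mathcal C_j}\pm\int_{F_i(C)}\xi_C\,\rho, \tag{11}$$

where $\xi=\xi_C(Z)$ for the cell $C$ containing $Z$. Since $E[\xi\xi^{\top}]=I$, condition (3) and Cauchy–Schwarz show that $B$ has operator norm at most $1$.

Consider a cell of depth $i$ and its cut. The facets $F_i(C)$ of its descendants cover this cut at most once from each side, up to null sets. The first claim of Lemma 1 therefore gives $\sum_C|F_i(C)|\le2A_i$. Put $\gamma_i=v_i^{\top}Gv_i$. The second claim, Cauchy–Schwarz over the cells and (10) give

$$\|b_i\|\le c_0\Big(\sum_C|F_i(C)|\Big)^{1/2}\Big(\sum_C\frac{\mu(C)}{\sigma_{f_i}(C)}\Big)^{1/2}\le c_1\sqrt{A_i(1+\gamma_i)}.$$

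Now multiply (11) by $G^{1/2}$ and take traces. The left side is $\operatorname{tr}G^{3/2}+\operatorname{tr}G^{1/2}$. On the right, $\operatorname{tr}(G^{1/2}B)\le\operatorname{tr}G^{1/2}$ and $v_i^{\top}G^{1/2}b_i\le\sqrt{\gamma_i}\,\|b_i\|$. Hence

$$\operatorname{tr}G^{3/2}\le c_1\sum_{i<j}\sqrt{A_i}\,(1+\gamma_i)=c_1\operatorname{tr}W+c_1\operatorname{tr}(GW).$$

Young's inequality for traces gives $c_1\operatorname{tr}(GW)\le\frac23\operatorname{tr}G^{3/2}+\frac13c_1^3\operatorname{tr}W^3$, and the lemma follows by rearranging. □

The randomness of the features now closes the recursion.

**Lemma 3.** *There is an absolute constant $L$ with the following property. Let $\mu$ be $(s,r)$-regular with all $s_f=s$, and let $j\ge0$. If $s\,a_i\le2e^{-L(j-i)/r}$ for every $i<j$, then $s\,a_j\le2$.*

*Proof.* By rescaling we assume $s=1$. If $Q\succeq0$ depends only on $f_0,\dots,f_{i-1}$, then (3) gives

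$$E[v_i^{\top}Qv_i]\le\frac1r\,E[\operatorname{tr}Q]. \tag{12}$$

By (10) and Jensen's inequality, $A_j^{3/2}\le\sqrt2\,(1+v_j^{\top}G_j^{3/2}v_j)$. Hence

$$a_j^{3/2}\le\sqrt2\,\Big(1+\frac1r\,E[\operatorname{tr}G_j^{3/2}]\Big). \tag{13}$$

We bound the expectations of the two traces in Lemma 2. For the first, $E[\operatorname{tr}W_j]\le\sum_{i<j}a_i^{1/2}$. For the second, put $w=\sqrt{A_i}$ and $y=(v_i^{\top}W_i^3v_i)^{1/3}$. By Jensen's inequality, $v_i^{\top}W_iv_i\le y$ and $v_i^{\top}W_i^2v_i\le y^2$. Also $3wy^2+3w^2y\le3w^3+3y^3$. Therefore

$$\operatorname{tr}W_{i+1}^3=\operatorname{tr}W_i^3+3w\,v_i^{\top}W_i^2v_i+3w^2\,v_i^{\top}W_iv_i+w^3\le\operatorname{tr}W_i^3+3y^3+4w^3 .$$

By (12), $E[\operatorname{tr}W_{i+1}^3]\le(1+3/r)\,E[\operatorname{tr}W_i^3]+4a_i^{3/2}$. Starting from $W_0=0$, we obtain

$$E[\operatorname{tr}W_j^3]\le4\sum_{i<j}e^{3(j-i)/r}a_i^{3/2}.$$

Lemma 2 and (13) now give, for an absolute constant $c_2$,

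$$a_j^{3/2}\le\sqrt2+\frac{c_2}{r}\sum_{i<j}\Big(a_i^{1/2}+e^{3(j-i)/r}a_i^{3/2}\Big).$$

We insert the hypothesis and use $\frac1r\sum_{n\ge1}e^{-bn/r}\le1/b$ for $b>0$. If $L>2$, this yields

$$a_j^{3/2}\le\sqrt2+2\sqrt2\,c_2\Big(\frac1L+\frac{2}{3L-6}\Big).$$

For a large enough absolute $L$, the right side is at most $2^{3/2}$. □

*Proof (Theorems 1 and 2).* We show by induction that $a_j\le(2/s)e^{Lj/r}$. Let $s'=se^{-Lj/r}$. Replacing $Z$ by $(s/s')Z$ does not increase the Fisher information, so $\mu$ is $(s',r)$-regular with all scales equal to $s'$. The induction hypothesis says that $s'a_i\le2e^{-L(j-i)/r}$ for $i<j$, and Lemma 3 gives $s'a_j\le2$. Equations (9) and (7) now yield (4) and (5). □

**The Gaussian case.** For $R$ and $\tau$ related by (6), define

$$r(R)=\frac{d\,D(R)}{\tau}=\sum_l\min\Big(1,\frac{\lambda_l}\tau\Big)\ge1,\qquad \psi(R)=-\frac12\ln D(R).$$

Differentiating (6) gives $D'(R)=-2\tau/d$, that is, $\psi'=1/r$. As $r(R)$ is non-decreasing, $\psi$ is concave, and

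$$\psi(R')-\psi(R)\le\frac{R'-R}{r(R)}\qquad\text{for all }R,R'\ge0. \tag{14}$$

Let $\Gamma_\tau$ be obtained from $\Gamma$ by replacing each eigenvalue $\lambda_l$ with $\min(\lambda_l,\tau)$. By homogeneity, all its diagonal entries equal $D(R)$.

*Proof (Theorem 3(i)).* A vector $X\sim N(m,\Gamma)$ can be written as $m+\Gamma_\tau^{1/2}Z$, where $Z$ is Gaussian on the range of $\Gamma$ with covariance $\succeq I$. The Fisher information of $Z$ is then $\preceq I$. The rows of $\Gamma_\tau^{1/2}$ have norm $\sqrt{D(R)}$, and their normalizations $u_f$ satisfy

$$\frac1d\sum_fu_fu_f^{\top}=\frac{\Gamma_\tau}{d\,D(R)}\preceq\frac{I}{r(R)}.$$

So $N(m,\Gamma)$ is $(e^{-\psi(R)},r(R))$-regular, with equal scales, for *every* $R\ge0$.

We show by induction that $a_j\le2e^{\psi(Lj)}$, using at step $j$ the representation with $R=Lj$. For $i<j$, the induction hypothesis and (14) give

$$e^{-\psi(Lj)}a_i\le2e^{\psi(Li)-\psi(Lj)}\le2e^{-L(j-i)/r(Lj)}.$$

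Lemma 3 yields $a_j\le2D(Lj)^{-1/2}$, and we conclude by (9) and (7). □

For the lower bound we return to the original tree, without conditioning on $\omega$. Call a node *active* if $\mu(C_v)>0$ and $0<q_v<1$. Let $p_v$ be the log-concave density of $X_{f_v}$ given $X\in C_v$, and put

$$\kappa_j=E\Big[\sum_{v\text{ active, of depth }j}\mu(C_v)\,p_v(\nu_v)\Big].$$

**Lemma 4.** *If $X$ has a regular law $\mu$ and $Y=X+\epsilon(1,\dots,1)$, then*

$$\liminf_{\epsilon\to0}\frac{E[d_{Shi}]}{\epsilon}\ge\sum_{j<h}\kappa_j,\qquad \liminf_{\epsilon\to0}\frac{E[d_{RRF}]}{\epsilon}\ge\frac1{2h}\sum_{j<h}\kappa_j .$$

*Proof.* Fix the tree and an active node $v$. The threshold $\nu_v$ is interior to the support of $p_v$, so $p_v$ is continuous there. Hence the event $\{X\in C_v,\ \nu_v-\epsilon\le X_{f_v}<\nu_v\}$ has probability $\epsilon\,\mu(C_v)p_v(\nu_v)+o(\epsilon)$. On this event the paths of $X$ and $Y$ part at $v$, unless $X$ is also within $\epsilon$ of the threshold of an ancestor.

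Since $v$ is active, its hyperplane in the space of $Z$ differs from those of its ancestors. Two-dimensional marginals of $Z$ have bounded density, so the exception has probability $O(\epsilon^2)$. Parting at different nodes gives disjoint events. Summing over $v$ and applying Fatou's lemma to the random tree proves the first claim. The second follows from $d_{RRF}\ge d_{Shi}/(2h)$. □

It remains to show that balanced cuts shrink the cells at Shannon's rate, up to constants. The one-step contraction is in the spirit of [9] and of the randomized Kaczmarz method [18].

*Proof (Theorem 3(ii)).* Let $C_j$ be the cell of depth $j$ containing $X$, and let $f_j$ be the feature tested there. Put $e_j=E[\sigma_{f_j}(C_j)^2]\in(0,D(0)]$. The feature of a node is independent of its cell, so $d\,e_j$ is the expected trace of the covariance of $\mu$ in $C_j$. Let $\Delta$ be the mean of $\mu$ in $C_{j+1}$ minus its mean in $C_j$. We claim that

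$$E\|\Delta\|^2=d\,(e_j-e_{j+1}),\qquad E[\Delta^{\top}\Gamma^{-1}\Delta]\le1,\qquad E[\Delta_{f_j}^2]\ge\frac{\beta e_j}4, \tag{15}$$

where inverses are taken on the range of $\Gamma$, which contains $\Delta$.

The first relation is the law of total variance. For the other two, fix the tree and the node $v$ reached at depth $j$. If $v$ is not active, then $\Delta=0$. Otherwise, let $\delta$ be the mean of the right child minus the mean of the left child. The conditional expectation of $\Delta\Delta^{\top}$ is $q_v(1-q_v)\delta\delta^{\top}$. This rank-one matrix is dominated by the covariance in $C_v$, and so by $\Gamma$, according to (F3). Hence $q_v(1-q_v)\,\delta^{\top}\Gamma^{-1}\delta\le1$, which gives the second relation.

Let $\sigma=\sigma_{f_v}(C_v)$. Since $p_v\le1/\sigma$, the means of $X_{f_v}$ in the two children are at distances at least $q_v\sigma/2$ and $(1-q_v)\sigma/2$ from $\nu_v$. So $\delta_{f_v}\ge\sigma/2$, and balance gives the third relation.

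For any $R\ge0$, Cauchy–Schwarz and $\Gamma_\tau^{-1}\preceq I/\tau+\Gamma^{-1}$ give

$$\Delta_f^2\le(\Gamma_\tau)_{ff}\,\Delta^{\top}\Gamma_\tau^{-1}\Delta\le D(R)\Big(\frac{\|\Delta\|^2}{\tau}+\Delta^{\top}\Gamma^{-1}\Delta\Big)\quad\text{for all }f.$$

Taking $f=f_j$ and using (15),

$$\frac{\beta e_j}{4}\le r(R)\,(e_j-e_{j+1})+D(R).$$

Define $R_j\ge0$ by $D(R_j)=\beta e_j/8$. With $R=R_j$ we get $e_{j+1}\le e_j\big(1-\frac{\beta}{8r(R_j)}\big)$, so

$$\psi(R_{j+1})-\psi(R_j)=\frac12\ln\frac{e_j}{e_{j+1}}\ge\frac{\beta}{16\,r(R_j)}.$$

By (14), $R_{j+1}\ge R_j+\beta/16$. Thus $e_j\le(8/\beta)\,D(\beta j/16)$. Finally, (2), balance and Jensen's inequality give

$$\kappa_j\ge\frac\beta8\,E\Big[\frac1{\sigma_{f_j}(C_j)}\Big]\ge\frac{\beta}{8\sqrt{e_j}}\ge\Big(\frac\beta8\Big)^{3/2}D(\beta j/16)^{-1/2},$$

and Lemma 4 completes the proof. □

## 4 Understanding the Bounds

In this section we take $\theta=0$ and look at the factor that multiplies $\epsilon$.

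### 4.1 The Effective Rank $r$

Take $r$ independent standard Gaussian variables and copy each of them $d/r$ times. Then $D(R)=e^{-2R/r}$, and Theorem 3(ii) gives a factor $e^{\Omega(h/r)}$ for every balanced rule with fixed $\beta$. The exponent in (4) and (5) therefore has the right order.

Uniform thresholds do not avoid this growth. Replace the Gaussians by variables with density $\varphi(x)=2\sin^2(\pi x)$ on $[0,1]$. The Fisher information of $\varphi$ is $4\pi^2$, so the law is $(\frac1{2\pi},r)$-regular. Consider an ERT with an infinite training set, whose thresholds are uniform on the current range of the tested variable.

The variable tested at depth $j$ has been tested $N\sim\mathrm{Bin}(j,1/r)$ times before on the same path. Tests on the other variables only subdivide the mass. Thus $\kappa_j=E[2^N\varphi(T_N)]$, where $T_n$ is the threshold at a uniformly chosen node of depth $n$ in a one-dimensional ERT. In law, $T_n$ equals $UT_{n-1}$ or $1-UT_{n-1}$ with equal probability, where $U$ is an independent uniform variable. So $z_n=E[T_n(1-T_n)]$ satisfies $z_0=\frac16$ and $z_n=\frac1{12}+\frac13z_{n-1}$, whence $z_n\ge\frac18$. Since $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$, we get $E[\varphi(T_n)]\ge\pi^2/32$ and

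$$\kappa_j\ge0.3\,(1+1/r)^j .$$

This does not depend on $d$, although for $d\gg h^2$ a path almost never repeats a feature. For dependent data, the condition of having many features in [4] must therefore be replaced by a condition such as $h=O(r)$.

### 4.2 The Height $h$

A small effective rank need not force exponential growth. Suppose that the features consist of a few strong common factors plus independent Gaussian noise of standard deviation $s$. Conditioning on the factors shows that the law is a mixture of $(s,d)$-regular distributions. The RatioRF constant is then $O(1/s)$ up to height of order $d$.

Theorem 3 describes the intermediate cases. Consider a stationary periodic Gaussian signal with $\lambda_l\asymp d\,l^{-\alpha}$, where $\alpha>1$. Its effective rank is bounded. Taking $\tau\asymp d\,n^{-\alpha}$ in (6) gives $1+R\asymp n$ and $D\asymp n^{1-\alpha}$, as long as $R=O(d)$. So for $h\le d$ and every balanced rule with fixed $\beta$, the best constants are

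$$\Theta\big(h^{(\alpha+1)/2}\big)\ \text{ for Shi},\qquad \Theta\big(h^{(\alpha-1)/2}\big)\ \text{ for RatioRF}.$$

For Brownian-like signals, where $\alpha=2$, they are $h^{3/2}$ and $\sqrt h$, however finely the signal is sampled.

## 5 Discussion and Final Remarks

For typical objects, random thresholds are not needed for the good behaviour of RF-distances. The random choice of the features, in contrast, cannot simply be dropped. A balanced tree that always tests the same Gaussian feature is covered by Theorem 3(ii) with $d=1$, and its constant is exponential in $h$ whatever the effective rank of the data.

A limited optimization of the features is allowed. Suppose that each node draws $K$ independent candidates and uses any one of them, in the manner of [7,11]. In the reduction, call the candidates of depth $j$ $f_{Kj},\dots,f_{Kj+K-1}$. Define $A_n$ by (8), with the feature $f_n$ and the cells of depth $\lfloor n/K\rfloor$. Charging each facet to the candidate that produced it gives Lemma 2 at that depth, with $W_{K\lfloor n/K\rfloor}\preceq W_n$ on the right side. The proof of Lemma 3 is then unchanged. A union bound over the candidates shows that (4) and (5) hold with an extra factor $K$ and with exponent $LKh/r$.

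Trees that stop early can be completed arbitrarily to height $h$, so the upper bounds for the Shi distance remain valid. For RatioRF, a test at depth $j$ on either path implies $|S_t^{xy}|\ge j+1$. Replacing the weight $1/h$ in (7) by $1/(j+1)$ shows that (5) holds with an extra factor $1+\ln h$.

The results have three limits. The constant $L$ produced by the proof is large, so the theorems give orders of growth rather than numerical prescriptions. The guarantees concern a random pair, whereas those of [4] hold for each fixed pair in the idealized model; as noted in Sect. 3, this change is unavoidable for arbitrary thresholds. Finally, Theorem 3 needs a homogeneous covariance, and its lower bound needs balanced cuts. We do not claim a fixed $\beta$ for trained ERTs, whose cuts may fall in the tails of the data.
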